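# A Short Proof of the Linear Programming Formulation for Decision-Dependent Information Discovery with Polyhedral Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** In robust 0/1 optimization with decision-dependent information discovery (DDID), some uncertain costs are observed before a solution is chosen. Suppose that the costs lie in a polytope and that the nominal problem has an exact linear programming formulation. Omer, Poss and Rougier proved that the worst-case value of a given choice of observations is then the optimum of an explicit linear program. This program is compact when the nominal formulation is compact and the polytope has a constant number of constraints besides bounds. We give a simpler proof of their theorem. It applies one lemma twice, and the lemma is proved by inspecting a single facet of a sum of segments and rays. Under the same hypotheses, we recover their strong mixed-integer formulation of DDID.

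**Keywords** robust combinatorial optimization, information discovery, compact formulations, zonotopes.

## 1 Introduction

Decision-dependent information discovery (DDID) models a decision maker who may measure a few uncertain parameters before acting. It has been applied to preference elicitation [13] and to sensor placement in routing [8]. We study the combinatorial version with uncertain costs, in the setting of Omer, Poss and Rougier [7]. An instance consists of a cost vector $c\in\mathbb R^n$ and the following non-empty sets.

- $\mathcal W=\{w\in\{0,1\}^n \mid Gw\le g\}$ lists the admissible observations.
- $\mathcal Y=\{y\in\{0,1\}^n \mid By\ge b\}$ lists the solutions of the nominal problem.
- $\mathcal P=\{y\in[0,1]^n \mid By\ge b\}$ is the linear relaxation of $\mathcal Y$.
- $\Xi=\{\xi\in\mathbb R^n \mid A\xi\le r,\ 0\le\xi\le d\}$ contains the cost deviations. The matrix $A$ has $s$ rows and entries of any sign.

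After the coordinates selected by $w$ have been observed on a scenario $\bar\xi$, the scenarios that remain possible form the set $\Xi(w,\bar\xi)=\{\xi\in\Xi\mid w\circ\xi=w\circ\bar\xi\}$, where $\circ$ is the componentwise product. The problem is

$$z^{\rm DDID}=\min_{w\in\mathcal W}\Phi(w),\qquad 
\Phi(w)=\max_{\bar\xi\in\Xi}\ \min_{y\in\mathcal Y}\ \max_{\xi\in\Xi(w,\bar\xi)}(c+\xi)^Ty. \tag{DDID}$$

The main result of [7], Theorem 8 there, expresses $\Phi(w)$ as a linear program when $\operatorname{conv}(\mathcal Y)=\mathcal P$. The program has polynomial size when $s$ is constant. Our purpose is to simplify the proof of this result.

### 1.1 Literature review

Bertsimas and Sim [1] reduced min-max 0/1 problems with budget uncertainty to $n+1$ nominal problems. They dualize the adversary's problem, restrict the budget multiplier to finitely many values, and use the fact that a function of one binary variable is affine. Poss [9] extended the reduction to a constant number of knapsack constraints. For a related four-level problem with budget uncertainty, Goerigk, Lendl and Wulf [5] obtained a linear program by dualizing one nominal problem for each value of the multiplier. Tan and Gao [12] recently found finite multiplier sets for min-max-min problems, as vertices of a hyperplane arrangement in the dual space.

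Robust DDID was introduced by Vayanos, Georghiou and Yu [13], and solved exactly by decomposition in [8]. The paper [7] extended the reduction of [1, 9] to arbitrary matrices $A$ and deduced the formulations considered here. Later work treats discrete budgets [3] and shows that (DDID) is $\mathcal{NP}$-hard for selecting two items under budget uncertainty [2]. We know of no proof of the general formulation other than that of [7].

The geometry we use is classical. A facet of a zonotope, that is, of a sum of segments, is spanned by generators of the zonotope [6], [14, Lecture 7]. Viewing a linear program through its columns, each with its objective coefficient appended, goes back to Dantzig [4]. Rockafellar's theorem of the alternative with elementary vectors [10, Section 22] is a close relative of our lemma.

### 1.2 Contributions and structure of the paper

We prove the theorem of [7] in full. The linear program is a lower bound on $\Phi(w)$, it is exact when $\operatorname{conv}(\mathcal Y)=\mathcal P$, and it has $O(n^s)$ blocks for constant $s$.

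The original proof projects out the observed coordinates, dualizes the adversary's problem, and classifies the extreme points of the dual polyhedron. We replace these steps with a single observation: the adversary's optimum lies on a facet of a sum of segments and rays in $\mathbb R^{s+1}$. The normal of this facet is an optimal multiplier. It belongs to the required finite set because a facet has $s$ independent directions. The same lemma then handles the minimization over $\mathcal P$.

The lemma, as a statement about linear programs, is classical. The linearization in $y$, the exchange of the two minimizations and the formulations themselves come from [1, 5, 7]. Our contribution is the shorter route to the theorem.

Section 2 proves the lemma and applies it to the adversary. Section 3 proves the theorem, and Section 4 derives the mixed-integer formulation. Appendix A compares the two proofs. Appendix B treats the big-$M$ formulation of [7], which needs an extra constraint when $A$ has negative entries.

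### 1.3 Notations

We write $[n]=\{1,\dots,n\}$ and $[x]^+=\max\{x,0\}$. The $i$-th column of $A$ is $a_i$, and $\mathbf 1$ is the all-ones vector. Given $w$, the sets $\mathcal W^1$ and $\mathcal W^0$ contain the indices $i$ with $w_i=1$ and $w_i=0$, respectively. A *box* is a product of non-empty compact intervals, some of which may be single points. Equations are called *independent* if their left-hand sides are linearly independent.

## 2 Preliminary results

### 2.1 Linear programs over a box

Sections 2 and 3 rely on one textbook fact [11, Sections 7.2 and 8.4].

**(F)** *The sum of a polytope and a finitely generated cone in $\mathbb R^k$ is a polyhedron. If it has dimension $k$, it is described by finitely many inequalities, each of which defines a facet, that is, a face of dimension $k-1$.*

**Lemma 1.** *Let $X\subset\mathbb R^n$ be a box, $H\in\mathbb R^{\ell\times n}$, $h\in\mathbb R^\ell$ and $p\in\mathbb R^n$. If some $x\in X$ satisfies $Hx\le h$, then*

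$$\max\{p^Tx\mid x\in X,\ Hx\le h\}=\min_{\alpha\ge0}\Big\{h^T\alpha+\max_{x\in X}\,(p-H^T\alpha)^Tx\Big\}. \tag{1}$$

*The minimum is attained at a vector $\alpha$ that satisfies $\ell$ independent equations of the system $H^T\alpha=p$, $\alpha=0$.*

**Proof.** Let $v$ be the left-hand side of (1). Inequality $\le$ holds because $\alpha^T(h-Hx)\ge0$ for feasible $x$ and $\alpha\ge0$. For the rest, consider

$$Z=\{(\rho,z)=(Hx+t,\ p^Tx-t_0)\mid x\in X,\ t\in\mathbb R^\ell_+,\ t_0\ge0\}.$$

This is a polytope plus an orthant of $\mathbb R^{\ell+1}$, and $(h,z)\in Z$ exactly when $z\le v$. By (F), some facet inequality of $Z$ therefore reduces to $z\le v$ on the line $\rho=h$. After scaling, it reads $z-\alpha^T\rho\le v-\alpha^Th$ for some $\alpha\in\mathbb R^\ell$. In the variables $(x,t,t_0)$, this says that the function

$$(p-H^T\alpha)^Tx-\alpha^Tt-t_0 \tag{2}$$

has maximum $v-\alpha^Th$, and the facet is the image of its maximizers. Since the maximum is finite, $\alpha\ge0$. The maximum is then reached with $t=0$ and $t_0=0$, so $\alpha$ gives equality in (1).

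Each variable of (2) ranges over its own interval, so only those with coefficient zero can differ between two maximizers. Hence, on the facet, $\rho=Hx+t$ moves only along the columns $H_{\cdot,i}$ with $H_{\cdot,i}^T\alpha=p_i$ and the unit vectors $e_k$ with $\alpha_k=0$. The facet has dimension $\ell$, and on it $z$ is an affine function of $\rho$. These vectors therefore span $\mathbb R^\ell$. ◀

**Example 2.** Take $X=[0,1]^2$, $p=(1,1)$ and the constraint $x_1+2x_2\le h$. The upper boundary of $Z$ joins $(0,0)$, $(1,1)$ and $(3,2)$, and then continues horizontally. Its facets have slopes $\alpha=1,\frac12,0$, which solve $\alpha=1$, $2\alpha=1$ and $\alpha=0$. For $h\ge0$, formula (1) gives the optimum $\min\{h,\frac{h+1}2,2\}$.

### 2.2 Reformulating the worst-case cost

As in [7], let $\mathcal A$ be the set of vectors $\alpha\in\mathbb R^s_+$ that satisfy $s$ independent equations among

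$$a_i^T\alpha=1\ \ (i\in[n]),\qquad a_i^T\alpha=0\ \ (i\in[n]),\qquad \alpha_k=0\ \ (k\in[s]).$$

Any $s$ independent equations have a single solution, which gives the following bound.

**Observation 1.** *$|\mathcal A|\le\binom{2n+s}{s}$, which is $O(n^s)$ for constant $s$.*

For $\alpha\in\mathcal A$ and $i\in[n]$, put

$$\delta_{\alpha,i}=d_i[-a_i^T\alpha]^+,\qquad \beta_{\alpha,i}=d_i[1-a_i^T\alpha]^+-\delta_{\alpha,i}.$$

Given $w\in\{0,1\}^n$, define the following affine functions of $\bar\xi$:

$$\kappa_\alpha(\bar\xi)=r^T\alpha-\sum_{i\in\mathcal W^1}(a_i^T\alpha)\,\bar\xi_i+\sum_{i\in\mathcal W^0}\delta_{\alpha,i},
\qquad
\gamma_\alpha(\bar\xi)=c+w\circ\bar\xi+(\mathbf 1-w)\circ\beta_\alpha .$$

Lemma 1 now yields [7, Theorem 4], with the observed costs included.

**Corollary 3.** *For all $w,y\in\{0,1\}^n$ and $\bar\xi\in\Xi$,*

$$\max_{\xi\in\Xi(w,\bar\xi)}(c+\xi)^Ty=\min_{\alpha\in\mathcal A}\big\{\kappa_\alpha(\bar\xi)+\gamma_\alpha(\bar\xi)^Ty\big\}.$$

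**Proof.** Apply Lemma 1 with $(H,h,p)=(A,r,y)$ and the box whose $i$-th side is $\{\bar\xi_i\}$ for $i\in\mathcal W^1$ and $[0,d_i]$ for $i\in\mathcal W^0$. The feasible set is $\Xi(w,\bar\xi)$, which contains $\bar\xi$. As $y$ is binary, the minimizer given by the lemma lies in $\mathcal A$. The left-hand side thus equals

$$\min_{\alpha\in\mathcal A}\Big\{c^Ty+r^T\alpha+\sum_{i\in\mathcal W^1}\bar\xi_i\,(y_i-a_i^T\alpha)+\sum_{i\in\mathcal W^0}d_i[y_i-a_i^T\alpha]^+\Big\},$$

and $d_i[y_i-a_i^T\alpha]^+=\delta_{\alpha,i}+\beta_{\alpha,i}y_i$ for $y_i\in\{0,1\}$. ◀

## 3 Computing Φ

Written with $\kappa_\alpha$ and $\gamma_\alpha$, the linear program (12) of [7] is

$$\begin{aligned}
z^{\rm LP}(w)=\max\quad&\eta\\
\text{s.t.}\quad&\eta\le\kappa_\alpha(\bar\xi)+b^T\lambda_\alpha-\mathbf 1^T\pi_\alpha,&&\forall\,\alpha\in\mathcal A\\
&B^T\lambda_\alpha-\pi_\alpha\le\gamma_\alpha(\bar\xi),&&\forall\,\alpha\in\mathcal A\\
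&\bar\xi\in\Xi,\quad\lambda,\pi\ge0 .
\end{aligned}\tag{3}$$

It has one block of the size of the nominal formulation for each $\alpha\in\mathcal A$. By Observation 1, its size is polynomial in that of the data when $s$ is constant.

**Theorem 4.** *For every $w\in\{0,1\}^n$ we have $z^{\rm LP}(w)\le\Phi(w)$, with equality if $\operatorname{conv}(\mathcal Y)=\mathcal P$.*

**Proof.** For any $\gamma\in\mathbb R^n$, Lemma 1 with $X=[0,1]^n$ and $(H,h,p)=(-B,-b,-\gamma)$ gives

$$\min_{y\in\mathcal P}\gamma^Ty=\max_{\lambda\ge0}\Big\{b^T\lambda-\sum_{i\in[n]}[(B^T\lambda-\gamma)_i]^+\Big\}
=\max_{\lambda,\pi\ge0}\{b^T\lambda-\mathbf 1^T\pi\mid B^T\lambda-\pi\le\gamma\}.$$

Fix $\bar\xi\in\Xi$. Each block of (3) has its own variables $(\lambda_\alpha,\pi_\alpha)$, so the largest feasible $\eta$ is

$$\min_{\alpha\in\mathcal A}\min_{y\in\mathcal P}\big\{\kappa_\alpha(\bar\xi)+\gamma_\alpha(\bar\xi)^Ty\big\}
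\ \le\ \min_{y\in\mathcal Y}\min_{\alpha\in\mathcal A}\big\{\kappa_\alpha(\bar\xi)+\gamma_\alpha(\bar\xi)^Ty\big\}
\ =\ \min_{y\in\mathcal Y}\max_{\xi\in\Xi(w,\bar\xi)}(c+\xi)^Ty,$$

where the last step is Corollary 3. The inequality is an equality if $\operatorname{conv}(\mathcal Y)=\mathcal P$, since the expression in braces is affine in $y$. Maximizing over $\bar\xi$ completes the proof. ◀

▶ **Remark 5.** The printed statement of [7, Theorem 8] omits the factor $d_i$ from $\beta_{\alpha,i}$. This is a misprint: the factor is present in [7, Theorem 4], from which the proof there takes $\beta_{\alpha,i}$. The assumption $\mathbf 1\notin\mathcal W$ made in [7] is not needed above.

## 4 Solving the full problem

For completeness, we derive the mixed-integer formulation of [7, Proposition 10]. As in [7], this step uses linear programming duality: a linear program with a finite optimum has the same optimum as its dual [11, Section 7.4]. Below, $u_\alpha$ is a scalar, $\mu\in\mathbb R^s$, and the other variables are vectors of $\mathbb R^n$.

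**Proposition 6.** *The optimal value of the following program is at most $z^{\rm DDID}$, with equality if $\operatorname{conv}(\mathcal Y)=\mathcal P$:*

$$\begin{aligned}
\min\quad&\sum_{\alpha\in\mathcal A}\big(r^T\alpha\,u_\alpha+\delta_\alpha^Tu^0_\alpha+c^Ty_\alpha+\beta_\alpha^Ty^0_\alpha\big)+d^T\sigma+r^T\mu\\
\text{s.t.}\quad&\textstyle\sum_{\alpha}u_\alpha=1,\qquad By_\alpha\ge u_\alpha b,&&\forall\,\alpha&&\text{(4a)}\\
&\textstyle a_i^T\mu+\sigma_i\ge\sum_{\alpha}\big(y^1_{\alpha,i}-(a_i^T\alpha)\,u^1_{\alpha,i}\big),&&\forall\,i&&\text{(4b)}\\
&u^0_\alpha+u^1_\alpha=u_\alpha\mathbf 1,\quad y^0_\alpha+y^1_\alpha=y_\alpha,\quad y^0_\alpha\le u^0_\alpha,\quad y^1_\alpha\le u^1_\alpha,&&\forall\,\alpha&&\text{(4c)}\\
&\textstyle\sum_\alpha u^0_\alpha\le\mathbf 1-w,\qquad\sum_\alpha u^1_\alpha\le w&&&&\text{(4d)}\\
&Gu^1_\alpha\le u_\alpha g,&&\forall\,\alpha&&\text{(4e)}\\
&w\in\mathcal W,\qquad u,u^0,u^1,y,y^0,y^1,\sigma,\mu\ge0 .
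\end{aligned}$$

*Its only integer variables are $w$, and it has polynomial size when $s$ is constant.*

**Proof.** Fix $w\in\mathcal W$. If $w_i=1$, then (4c)–(4d) force $u^0_{\alpha,i}=y^0_{\alpha,i}=0$. If $w_i=0$, they force $u^1_{\alpha,i}=y^1_{\alpha,i}=0$. Given (4a) and non-negativity, these constraints are therefore equivalent to $y_\alpha\le u_\alpha\mathbf 1$ together with

$$u^1_\alpha=u_\alpha w,\qquad u^0_\alpha=u_\alpha(\mathbf 1-w),\qquad y^1_\alpha=w\circ y_\alpha,\qquad y^0_\alpha=(\mathbf 1-w)\circ y_\alpha .$$

Then (4e) follows from $Gw\le g$, and the program becomes

$$\begin{aligned}
\min\quad&\sum_{\alpha\in\mathcal A}\Big(r^T\alpha\,u_\alpha+c^Ty_\alpha+\sum_{i\in\mathcal W^0}(\delta_{\alpha,i}u_\alpha+\beta_{\alpha,i}y_{\alpha,i})\Big)+d^T\sigma+r^T\mu\\
\text{s.t.}\quad&\textstyle\sum_\alpha u_\alpha=1&&&&[\eta]\\
&By_\alpha\ge u_\alpha b,\qquad y_\alpha\le u_\alpha\mathbf 1,&&\forall\,\alpha&&[\lambda_\alpha,\pi_\alpha]\\
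&\textstyle a_i^T\mu+\sigma_i\ge w_i\sum_\alpha\big(y_{\alpha,i}-(a_i^T\alpha)\,u_\alpha\big),&&\forall\,i&&[\bar\xi_i]\\
&u,y,\sigma,\mu\ge0 .
\end{aligned}\tag{5}$$

This is the dual of (3). The multipliers $u_\alpha$ and $y_\alpha$ belong to the two constraints of block $\alpha$, while $\mu$ and $\sigma$ belong to $A\bar\xi\le r$ and $\bar\xi\le d$. Program (3) is feasible, and it is bounded by Theorem 4, so (5) has value $z^{\rm LP}(w)$. Apply Theorem 4 and minimize over $w$. The size bound follows from Observation 1. ◀

## 5 Conclusion

Once the observations are fixed, the linear programming formulation of DDID rests on two optimization problems over a box with side constraints: the adversary's problem and the relaxed nominal problem. One facet argument handles both. It also explains the set $\mathcal A$. The directions that generate $Z$ depend only on the columns of $A$ and on the bits of $y$. The observations and their values only resize and translate the segments, so the same finite set of normals serves every $w$, $\bar\xi$ and $r$.

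## A Comparison with the proof of [7]

The table lists the steps in the proofs of Theorems 4 and 8 of [7] and their counterparts here.

| In [7] | Here |
|---|---|
| Split off the observed costs and project $\Xi(w,\bar\xi)$ onto the other coordinates, assuming $w\ne\mathbf 1$. | An observed coordinate is a side of the box of length zero. |
| Invoke strong duality to obtain a polyhedron with one variable per row of $A$ and one per unobserved item. | No dual polyhedron is formed. The multiplier is the normal of a facet of $Z$. |
| Pass to an optimal extreme point, determine its item variables, and sort its tight constraints into two groups to show that $\alpha\in\mathcal A$. | That facet has dimension $s$. |
| Lift each $\alpha\in\mathcal A$ back to the dual polyhedron for the reverse inequality. | $\alpha^T(r-A\xi)\ge0$. |
| Linearize in $y$ and exchange the minimizations. | Unchanged. |
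| Invoke strong duality for $\mathcal P$. | Lemma 1 again. |

## B The big-M formulation

Proposition 9 of [7] states a second formulation. It has the objective of Proposition 6, constraints (4a), $w\in\mathcal W$, non-negativity, and

$$y_\alpha\le u_\alpha\mathbf 1,\qquad y^0_\alpha\ge y_\alpha-w,\qquad u^0_\alpha\ge u_\alpha\mathbf 1-w,\qquad a_i^T\mu+\sigma_i\ge S_i-M_i(1-w_i) \tag{6}$$

for all $\alpha$ and $i$. Here $S_i=\sum_\alpha(y_{\alpha,i}-(a_i^T\alpha)u_\alpha)$ and $M_i=1+\max_{\alpha\in\mathcal A}(-a_i^T\alpha)$.

Its derivation discards the constraints $a_i^T\mu+\sigma_i\ge0$ of (5) for $i\in\mathcal W^0$, which can matter when $A$ has negative entries. Take $n=s=1$, $A=(-1)$, $r=-1$, $d=1$, $c=0$, $\mathcal Y=\{0,1\}$ and $\mathcal W=\{0\}$. Then $z^{\rm DDID}=0$, $\mathcal A=\{0\}$ and $M_1=1$. Yet $u=u^0=\mu=1$, with all other variables zero, is feasible and has value $-1$. One more family of constraints repairs the formulation.

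**Proposition 7.** *If $\operatorname{conv}(\mathcal Y)=\mathcal P$, the big-$M$ formulation has optimal value $z^{\rm DDID}$ once the constraints*

$$a_i^T\mu+\sigma_i\ge-w_i\max_{\alpha\in\mathcal A}a_i^T\alpha,\qquad\forall\,i\in[n], \tag{7}$$

*are added. They are redundant when $A\ge0$.*

**Proof.** Fix $w\in\mathcal W$. Since $\delta_\alpha,\beta_\alpha\ge0$ and $y_{\alpha,i}\le u_\alpha\le1$, it is optimal to take $u^0_\alpha=u_\alpha(\mathbf 1-w)$ and $y^0_\alpha=(\mathbf 1-w)\circ y_\alpha$. Moreover, $-\max_\alpha a_i^T\alpha\le S_i\le M_i$. Hence (7) and the last constraint of (6) together amount to $a_i^T\mu+\sigma_i\ge w_iS_i$. We obtain (5), whose value is $\Phi(w)$. If $A\ge0$, the left-hand side of (7) is non-negative and its right-hand side is non-positive. ◀
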